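\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[margin=3cm]{geometry}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\tr}{^{\mathrm{T}}}

\begin{document}

\title{An elementary derivation of the occupation time transform for\\ the finite buffer fluid queue with phase-type ON-times}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
This note concerns a finite buffer fluid queue that drains during exponential OFF-times and fills, at phase-dependent rates, during phase-type ON-times. Starreveld, Bekker and Mandjes used Kella--Whitt martingales to find the joint transform of consecutive periods below and above a level, and from it the transform of the occupation time. We give a short, self-contained proof by conditioning on the first jump of the modulating chain. It expresses the joint transform through two matrix exponentials, for all non-negative arguments. The original determinant formula follows by a change of basis, in every case in which it is well defined.
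\end{abstract}

\section{Introduction}

A service target for a storage system often prescribes how long the content must stay below some level during a given period. For a workload process $\{Q(t)\}_{t\ge0}$ with capacity $K$ and a target level $\tau$, the relevant quantity is the \emph{occupation time}
\begin{equation}
\alpha(t):=\int_0^t 1_{\{Q(s)\le\tau\}}\,\mathrm{d}s .
\end{equation}
In a fluid queue with a single draining state, the downcrossings of $\tau$ are regeneration points. The law of $\alpha(t)$ is then determined by the joint law of a period $D$ below $\tau$ and the next period $U$ above it \cite{SBM2}. The main result of Starreveld, Bekker and Mandjes \cite[Thm.~3.2]{SBM} is a formula for the transform of $(D,U)$. Following Asmussen \cite{Asm}, they condition on the phase at the upcrossing and stop two multidimensional Kella--Whitt martingales \cite{AK}. They then substitute the roots of a determinant equation, which gives linear systems whose unknowns include discounted local times at the barriers.

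There are several other routes to passage time transforms of this kind. One line of work is matrix-analytic; see \cite{BOT} for the bounded fluid model and \cite{SR} for differential Riccati equations. A second builds on fluctuation theory for Markov additive processes, using scale matrices \cite{IP} or, to handle multiple roots, generalized Jordan chains \cite{DIKM}. The recent study \cite{BMRS} of related threshold models uses both scale functions and martingales, and assumes distinct roots in its phase-type formulas. Closest to our argument is the classical backward equation method; see \cite{NK} and the account in \cite[Section~4]{BBCKZ}. There a partial differential equation for the passage time distribution is transformed into an ordinary one. Its solution is expanded in eigenvectors, and the coefficients are fitted to the boundary conditions by solving a linear system.

We use the same ordinary differential equation and boundary conditions, and claim no novelty for them; we derive them directly from one identity. The simplification is that nothing has to be fitted. With one draining state, the barrier at $0$ imposes a single linear equation, and the barrier at $K$ leaves a single free direction. A matrix exponential carries each of these to level $\tau$, giving a row vector $\mathbf p$ and a column vector $\mathbf v$, and one reads off
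\[
\E\, e^{-\theta_1D-\theta_2U}=1-\frac{\mathbf p(\theta_1)\,\mathbf v(\theta_2)}{p_1(\theta_1)\,v_1(\theta_2)},\qquad \theta_1,\theta_2\ge0 .
\]
Ratios of this type are familiar from the linearization of Riccati equations and from \cite[Thm.~2]{IP}. Our proof needs only the Markov property and the solution of $\mathbf u'=-A\mathbf u$. It involves no martingales, local times, roots or scale matrices, and the equations that give the formula also show that its denominator is non-zero. Writing $\mathbf p$ and $\mathbf v$ in a basis of eigenvectors gives the theorem of \cite{SBM}. It also shows exactly when the linear systems in that theorem are non-singular, which is left implicit there.

Section~2 introduces the model and the notation. Section~3 contains the theorem, its proof, and the consequences for the occupation time and the M/G/1 queue. Section~4 explains how the formulas are evaluated.

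\section{Model description and preliminaries}

The model is that of \cite{SBM}. We write $\mathbf e_i$ for the $i$-th unit column vector, $\mathbf 1$ for a column of ones, and $y_i$ for the $i$-th entry of a vector $\mathbf y$.

\subsection{Preliminaries}

\paragraph{The modulating chain}
Let $\{\J(t)\}_{t\ge0}$ be a right-continuous Markov chain on $\{1,\dots,n+1\}$ with generator
\begin{equation}
\Q=\begin{bmatrix}-\lambda&\lambda\bm\alpha_0\tr\\ \mathbf t&\mathbf T\end{bmatrix},\qquad \lambda>0,\quad \mathbf t=-\mathbf T\mathbf 1 .
\end{equation}
State $1$ is the OFF state, and the ON-times have the phase-type distribution $(n,\bm\alpha_0,\mathbf T)$. Thus $\bm\alpha_0$ is a probability vector and $\mathbf T$ is the rate matrix of a transient chain, so that $\theta\mathbf I-\mathbf T$ is invertible for $\theta\ge0$. The net input rates are $r_1<0$ and $r_2,\dots,r_{n+1}>0$. With $\bm\Delta=\operatorname{diag}(r_1,\dots,r_{n+1})$, put
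\begin{equation}\label{eq:Ab}
A(\theta):=\bm\Delta^{-1}(\Q-\theta\mathbf I),\qquad
\mathbf b(\theta):=\begin{bmatrix}1\\(\theta\mathbf I-\mathbf T)^{-1}\mathbf t\end{bmatrix}.
\end{equation}
The last $n$ rows of $\Q-\theta\mathbf I$ are $[\,\mathbf t,\ \mathbf T-\theta\mathbf I\,]$. Hence, for $\mathbf y\in\mathbb C^{n+1}$,
\begin{equation}\label{eq:kernel}
(A(\theta)\mathbf y)_i=0\ \text{ for all } i\ge2
\quad\Longleftrightarrow\quad \mathbf y=y_1\,\mathbf b(\theta).
\end{equation}

\paragraph{Roots and eigenvectors}
The following notation serves only to state the result in the form given in \cite{SBM}. Let $\rho_1(\theta),\dots,\rho_{n+1}(\theta)$ be the roots of $\det(\Q-\rho\bm\Delta-\theta\mathbf I)=0$, listed with multiplicity; these are the eigenvalues of $A(\theta)$. With $\bar{\bm\Delta}=\operatorname{diag}(r_2,\dots,r_{n+1})$, define
\begin{equation}\label{eq:h}
\mathbf h_k(\theta):=\begin{bmatrix}1\\(\theta\mathbf I+\rho_k(\theta)\bar{\bm\Delta}-\mathbf T)^{-1}\mathbf t\end{bmatrix}
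\end{equation}
whenever the inverse exists. In that case the last $n$ rows of $A\mathbf y=\rho_k\mathbf y$ say that $\mathbf y=y_1\mathbf h_k$, so $\mathbf h_k$ is an eigenvector for $\rho_k$.

\subsection{Fluid model with two reflecting barriers}

Let $K>0$. The workload $Q(\cdot)$ is continuous and takes values in $[0,K]$. While $\J=i$ it moves with velocity $r_i$, except that it stands still when $(Q,\J)$ equals $(0,1)$ or $(K,i)$ with $i\ge2$. This is the net input process reflected at $0$ and $K$, and $(Q,\J)$ is a strong Markov process. We write $\E_{x,i}$ for the expectation given $(Q(0),\J(0))=(x,i)$.

Fix $\tau\in[0,K]$ and let $\E=\E_{\tau,1}$. The result is expressed through the row vector and the column vector
\begin{equation}\label{eq:pv}
\mathbf p(\theta):=\mathbf e_1\tr A(\theta)\,e^{\tau A(\theta)},\qquad
\mathbf v(\theta):=e^{(K-\tau)A(\theta)}\,\mathbf b(\theta).
\end{equation}
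Note that $\mathbf p(\theta)\ne\mathbf 0$, since the first row of $A(\theta)$ is non-zero and a matrix exponential is invertible. The determinants appearing in \cite{SBM} are
\begin{equation}\label{eq:c}
c_k(\theta):=\det\Big[\rho_l(\theta)\,e^{-\rho_l(\theta)(K-\tau)}\,h_{l,j}(\theta)\Big]_{l\ne k,\ j\ge2},
\qquad C(\theta):=\sum_{k=1}^{n+1}(-1)^{k+1}c_k(\theta).
\end{equation}

\section{Result}

\subsection{The Markov additive fluid process}

Define the passage times
\[
\sigma_+:=\inf\{t\ge0: Q(t)=\tau,\ \J(t)\ne1\},\qquad
\sigma_-:=\inf\{t\ge0: Q(t)=\tau,\ \J(t)=1\}.
\]
Starting from $(\tau,1)$, let $D=\sigma_+$, and let $U$ be the further time needed to return to $(\tau,1)$. If $0<\tau<K$, then almost surely $\J$ does not jump while $Q=\tau$, because its holding times have densities. So $D$ and $U$ are the consecutive periods below and above $\tau$, as in \cite{SBM}. We use the convention $e^{-\theta\cdot\infty}=0$ for all $\theta\ge0$; finiteness of $D$ and $U$ will follow from the theorem. For $i\ge2$ put
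\[
z_i(\theta):=\E_{\tau,1}\big[e^{-\theta\sigma_+}1_{\{\J(\sigma_+)=i\}}\big],\qquad
w_i(\theta):=\E_{\tau,i}\big[e^{-\theta\sigma_-}\big].
\]
As in \cite{Asm,SBM}, we apply the strong Markov property at time $D$ to get
\begin{equation}\label{eq:dec}
L(\theta_1,\theta_2):=\E\,e^{-\theta_1D-\theta_2U}=\sum_{i=2}^{n+1}z_i(\theta_1)\,w_i(\theta_2).
\end{equation}

\begin{theorem}\label{th:main}
Let $\theta_1,\theta_2\ge0$, and write $\mathbf p=\mathbf p(\theta_1)$ and $\mathbf v=\mathbf v(\theta_2)$.
\begin{itemize}
\item[\rm(a)] The entries $p_1$ and $v_1$ are non-zero, and
\begin{equation}\label{eq:main}
z_i(\theta_1)=-\frac{p_i}{p_1},\qquad w_i(\theta_2)=\frac{v_i}{v_1}\quad(i\ge2),\qquad
L(\theta_1,\theta_2)=1-\frac{\mathbf p\,\mathbf v}{p_1v_1}.
\end{equation}
\item[\rm(b)] Suppose that the vectors \eqref{eq:h} are defined at $\theta_1$ and $\theta_2$. Then $z_i=z_i(\theta_1)$ and $\ell=1/p_1$ solve
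\begin{equation}\label{eq:system}
\sum_{i=2}^{n+1}z_i\,h_{k,i}(\theta_1)+\rho_k(\theta_1)\,e^{\rho_k(\theta_1)\tau}\,\ell=1,\qquad k=1,\dots,n+1,
\end{equation}
and the solution is unique if and only if the roots $\rho_k(\theta_1)$ are distinct. Also, $C(\theta_2)\ne0$ if and only if the roots $\rho_k(\theta_2)$ are distinct, and then
\begin{equation}\label{eq:det}
\E\,e^{-\theta_1D-\theta_2U}=\frac1{C(\theta_2)}\sum_{i=2}^{n+1}z_i(\theta_1)\sum_{k=1}^{n+1}(-1)^{k+1}c_k(\theta_2)\,h_{k,i}(\theta_2).
\end{equation}
\end{itemize}
\end{theorem}

Part (b) is \cite[Thm.~3.2]{SBM}. The conditions in it are not written out there, but they cost no generality: without them the formulas contain an undefined vector or a division by zero. Part (a) covers those cases as well.

\begin{proof}[Proof of Theorem \ref{th:main}]
The first three steps prove (a), and the fourth rewrites it as (b).

\medskip
$\circ$ \emph{The first jump.} Let $(\sigma,[x_0,x_1])$ be either $(\sigma_+,[0,\tau])$ or $(\sigma_-,[\tau,K])$. Fix $\theta\ge0$ and a state $j$, write $A=A(\theta)$, and let $\mathbf u(x)$ be the column vector of the bounded measurable functions
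\[
u_i(x):=\E_{x,i}\big[e^{-\theta\sigma}1_{\{\J(\sigma)=j\}}\big],\qquad x_0\le x\le x_1 .
\]
Suppose that, from $(x,i)$ and in the absence of jumps, the workload moves with constant velocity $r$ during $[0,t]$ and $\sigma\ge t$. Conditioning on the first jump of $\J$ gives
\begin{equation}\label{eq:jump}
u_i(x)=e^{(\Q_{ii}-\theta)t}\,u_i(x+rt)+\int_0^te^{(\Q_{ii}-\theta)s}\sum_{l\ne i}\Q_{il}\,u_l(x+rs)\,\mathrm{d}s .
\end{equation}
Take $r=r_i$, with $x=x_1$ if $i=1$ and $x=x_0$ if $i\ge2$. Then \eqref{eq:jump} holds while $x+rt$ runs through all of $[x_0,x_1]$. The integral is continuous in $t$, so every $u_i$ is continuous on $[x_0,x_1]$. The integrand is therefore continuous, and so $u_i$ is differentiable. Differentiating \eqref{eq:jump} in $t$ gives $r_iu_i'+((\Q-\theta\mathbf I)\mathbf u)_i=0$, that is, $\mathbf u'=-A\mathbf u$. Hence
\begin{equation}\label{eq:transport}
\mathbf u(x_0)=e^{(x_1-x_0)A}\,\mathbf u(x_1),
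\end{equation}
which is trivially true if $x_0=x_1$. Where the workload stands still, \eqref{eq:jump} holds with $r=0$, and the same differentiation gives
\begin{equation}\label{eq:barrier}
(A\mathbf u(0))_1=0\quad\text{if }\sigma=\sigma_+,\qquad\qquad
(A\mathbf u(K))_i=0\ \ (i\ge2)\quad\text{if }\sigma=\sigma_- .
\end{equation}

$\circ$ \emph{Below $\tau$.} Take $\sigma=\sigma_+$, $\theta=\theta_1$ and $j\ge2$, so that $\mathbf u(\tau)=z_j\mathbf e_1+\mathbf e_j$. By \eqref{eq:barrier} and \eqref{eq:transport},
\[
0=\mathbf e_1\tr A\,\mathbf u(0)=\mathbf p\,\mathbf u(\tau)=p_1z_j+p_j .
\]
This holds for every $j\ge2$, so $p_1=0$ would force $\mathbf p=\mathbf 0$. Thus $p_1\ne0$ and $z_j=-p_j/p_1$.

\medskip
$\circ$ \emph{Above $\tau$.} Take $\sigma=\sigma_-$, $\theta=\theta_2$ and $j=1$. By \eqref{eq:barrier} and \eqref{eq:kernel} we have $\mathbf u(K)=u_1(K)\,\mathbf b$, so \eqref{eq:transport} becomes
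\[
(1,w_2,\dots,w_{n+1})\tr=\mathbf u(\tau)=u_1(K)\,\mathbf v .
\]
Thus $v_1\ne0$ and $w_i=v_i/v_1$. Substitution in \eqref{eq:dec} completes the proof of (a).

\medskip
$\circ$ \emph{Change of basis.} At $\theta_1$ we have $\mathbf e_1\tr\mathbf h_k=1$ and $\mathbf p\,\mathbf h_k=\rho_ke^{\rho_k\tau}$. With $\mathbf z=(0,z_2,\dots,z_{n+1})$, the system \eqref{eq:system} therefore reads
\[
(\mathbf z+\ell\,\mathbf p-\mathbf e_1\tr)\,\mathbf h_k=0,\qquad k=1,\dots,n+1 .
\]
By (a), the vector in parentheses vanishes precisely for $\ell=1/p_1$ and $z_i=z_i(\theta_1)$. If the roots are distinct, the $\mathbf h_k$ form a basis, and there is no other solution.

At $\theta_2$, let $G$ be the square matrix with $G_{1k}=1$ and $G_{jk}=\rho_ke^{-\rho_k(K-\tau)}h_{k,j}$ for $j\ge2$. The cofactors of its first row are $(-1)^{k+1}c_k$, so $\det G=C$. For $\mathbf y=\sum_k\gamma_k\mathbf h_k$, the equation $G\bm\gamma=\mathbf e_1$ says that
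\[
y_1=1,\qquad \big(Ae^{-(K-\tau)A}\mathbf y\big)_j=0\quad(j\ge2).
\]
By \eqref{eq:kernel} this is equivalent to $\mathbf y=\mathbf v/v_1$. If the roots are distinct, exactly one $\bm\gamma$ achieves this. Hence $C\ne0$, and $\gamma_k=(-1)^{k+1}c_k/C$ by Cramer's rule. Inserting $w_i=\sum_k\gamma_kh_{k,i}$ in \eqref{eq:dec} gives \eqref{eq:det}.

Finally, equal roots have equal vectors \eqref{eq:h}. A repeated root at $\theta_1$ thus repeats an equation of the square system \eqref{eq:system}, and a repeated root at $\theta_2$ repeats a column of $G$.
\end{proof}

Since $A(0)\mathbf 1=\mathbf 0$ and $\mathbf b(0)=\mathbf 1$, we have $\mathbf v(0)=\mathbf 1$ and $\mathbf p(0)\mathbf 1=0$. So $L(0,0)=1$, which means that $D$ and $U$ are almost surely finite. The renewal argument of \cite[Thm.~3.1]{SBM2}, which we repeat, now gives the double transform of the occupation time in closed form.

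\begin{corollary}\label{cor:occ}
For $0\le\tau<K$, $q>0$ and $\theta\ge0$,
\begin{equation}\label{eq:occ}
\int_0^\infty e^{-qt}\,\E\,e^{-\theta\alpha(t)}\,\mathrm{d}t
=\frac1q-\frac{\theta\,v_1(q)}{q(q+\theta)}\cdot\frac{\mathbf p(q+\theta)\,\mathbf 1}{\mathbf p(q+\theta)\,\mathbf v(q)} .
\end{equation}
\end{corollary}

\begin{proof}
Call the left-hand side $m$; it is at most $1/q$. Put $L_1=L(q+\theta,0)$ and $L_2=L(q+\theta,q)<1$. The function $\alpha$ has slope $1$ on $[0,D]$ and is constant on $[D,D+U]$, after which the process starts afresh. Splitting the integral accordingly gives
\[
m=\frac{1-L_1}{q+\theta}+\frac{L_1-L_2}{q}+L_2\,m,
\qquad\text{so}\qquad
m=\frac1q-\frac{\theta}{q(q+\theta)}\cdot\frac{1-L_1}{1-L_2}.
\]
Now use \eqref{eq:main} and $\mathbf v(0)=\mathbf 1$.
\end{proof}

\subsection{The finite buffer queue}

Now let jobs with phase-type $(n,\bm\alpha_0,\mathbf T)$ sizes arrive in a Poisson stream of rate $\lambda$. Work is processed at speed $|r_1|$, and work in excess of $K$ is lost. The workload starts at $\tau\in[0,K)$. Let $D$ be the time until it exceeds $\tau$, and $U$ the further time until it is back at $\tau$. Put
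\[
\tilde A(\theta):=\begin{bmatrix}-(\lambda+\theta)/r_1&\lambda\bm\alpha_0\tr/r_1\\ \mathbf t&\mathbf T\end{bmatrix},
\qquad
\phi(s):=-sr_1-\lambda+\lambda\bm\alpha_0\tr(s\mathbf I-\mathbf T)^{-1}\mathbf t,
\]
where $s$ ranges over the complex numbers that are not eigenvalues of $\mathbf T$.

\begin{corollary}\label{cor:mg1}
For this queue, Theorem \ref{th:main}(a) and Corollary \ref{cor:occ} hold with $A(\theta)$ and $\mathbf b(\theta)$ in \eqref{eq:pv} replaced by $\tilde A(\theta)$ and $\mathbf 1$. Suppose in addition that $\phi(s)=\theta$ has $n+1$ distinct roots $\rho_k(\theta)$ for $\theta=\theta_1,\theta_2$, and let $\mathbf h_k(\theta)$ have first entry $1$ followed by $(\rho_k(\theta)\mathbf I-\mathbf T)^{-1}\mathbf t$. Then \eqref{eq:system} determines the $z_i(\theta_1)$, and \eqref{eq:det} holds.
\end{corollary}

\begin{proof}
We use the standard fluid embedding of phase-type jumps (see e.g.\ \cite[Section~1]{IP}). Take the fluid queue with $r_2=\dots=r_{n+1}=1$ and delete the ON-times from the time axis. What remains is the present queue. So we repeat the proof of Theorem \ref{th:main}, discounting only the time spent in state $1$. In \eqref{eq:jump} this replaces $\theta$ by $\theta1_{\{i=1\}}$. Hence $A(\theta)$ becomes $\tilde A(\theta)$, for which \eqref{eq:kernel} holds with $\mathbf b=\mathbf 1$. Direct multiplication shows that $\phi(\rho_k)=\theta$ implies $\tilde A(\theta)\mathbf h_k=\rho_k\mathbf h_k$. All other steps, including the proof of Corollary \ref{cor:occ}, are unchanged.
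\end{proof}

The second assertion is \cite[Cor.~3.1]{SBM}, obtained there by letting the ON rates tend to infinity. In the arXiv version of that corollary, the factor $h_{k,i}(\theta_2)$ of \eqref{eq:det} is missing from the inner sum.

\section{Numerical computation}

For both queues, the transform of the occupation time has been reduced to the two vectors in \eqref{eq:pv}. Laplace inversion requires complex arguments. The proofs of Theorem \ref{th:main}(a) and Corollary \ref{cor:occ} apply equally when $\theta,\theta_1,\theta_2$ have non-negative real part and $q$ has positive real part: $\mathbf u$ is still bounded, $\theta\mathbf I-\mathbf T$ is still invertible, and $|L_2|<1$.

\paragraph{Algorithm:} \textbf{Input:} $q$ and $\theta$. \textbf{Output:} the double transform of $\alpha(\cdot)$.
\begin{itemize}
\item[(1)] Form $A(q+\theta)$, $A(q)$ and $\mathbf b(q)$ from \eqref{eq:Ab}.
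\item[(2)] Evaluate $\mathbf p(q+\theta)$ and $\mathbf v(q)$ from \eqref{eq:pv}.
\item[(3)] Insert these vectors in \eqref{eq:occ}.
\end{itemize}
The output can be inverted as in \cite[Section~4]{SBM}. We report no experiments and make no claim about numerical stability, as the matrix exponentials may have large entries when $K$ or the arguments are large.

We close with an example that can be done by hand. Take the fluid queue with $n=1$, $r_2=-r_1=1$, and exponential ON- and OFF-times of mean $1$. Then
\[
A(\theta)=\begin{bmatrix}1+\theta&-1\\1&-1-\theta\end{bmatrix},\qquad
A(\theta)^2=\omega^2\,\mathbf I,\qquad \omega=\sqrt{\theta^2+2\theta}.
\]
Hence $e^{xA}=\cosh(\omega x)\,\mathbf I+\omega^{-1}\sinh(\omega x)\,A$, to be read as $\mathbf I+xA$ when $\theta=0$. With $\omega_i$ the value of $\omega$ at $\theta_i$, formula \eqref{eq:main} gives
\[
\E\,e^{-\theta_1D-\theta_2U}
=\frac{1}{1+\theta_1+\omega_1\tanh(\omega_1\tau)}\cdot
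\frac{1}{1+\theta_2+\omega_2\tanh(\omega_2(K-\tau))}.
\]
At $\theta_2=0$, the value needed for the marginal transform of $D$, the two roots coincide. The right-hand side of \eqref{eq:det} is then $0/0$, while the expression above remains valid.

\begin{thebibliography}{99}

\bibitem{Asm} \textsc{S. Asmussen} (2014). L\'evy processes, phase-type distributions and martingales. \emph{Stochastic Models}, Vol.~30, pp.~443--468.

\bibitem{AK} \textsc{S. Asmussen and O. Kella} (2000). A multi-dimensional martingale for Markov additive processes and its applications. \emph{Advances in Applied Probability}, Vol.~32, pp.~376--393.

\bibitem{BOT} \textsc{N. Bean, M. O'Reilly and P. Taylor} (2009). Hitting probabilities and hitting times for stochastic fluid flows: the bounded model. \emph{Probability in the Engineering and Informational Sciences}, Vol.~23, pp.~121--147.

\bibitem{BBCKZ} \textsc{D. Bhaumik, M. Boon, D. Crommelin, B. Koren and B. Zwart} (2020). Computing first passage times for Markov-modulated fluid models using numerical PDE problem solvers. arXiv:2003.14300.

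\bibitem{BMRS} \textsc{O. Boxma, M. Mandjes, D. Rutgers and W. Scheinhardt} (2026). Transient behavior of threshold-dependent ruin and queueing models with phase-type jumps. arXiv:2610.11939.

\bibitem{DIKM} \textsc{B. D'Auria, J. Ivanovs, O. Kella and M. Mandjes} (2010). First passage process of a Markov additive process, with applications to reflection problems. arXiv:1006.2965.

\bibitem{IP} \textsc{J. Ivanovs and Z. Palmowski} (2011). Occupation densities in solving exit problems for Markov additive processes and their reflections. arXiv:1110.3811.

\bibitem{NK} \textsc{A. Narayanan and V. G. Kulkarni} (1996). First passage times in fluid models with an application to two priority fluid systems. \emph{Proceedings of the IEEE International Computer Performance and Dependability Symposium}.

\bibitem{SR} \textsc{B. Sericola and M.-A. Remiche} (2011). Maximum level and hitting probabilities in stochastic fluid flows using matrix differential Riccati equations. \emph{Methodology and Computing in Applied Probability}, Vol.~13, pp.~307--328.

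\bibitem{SBM} \textsc{N. J. Starreveld, R. Bekker and M. Mandjes} (2017). Occupation times for the finite buffer fluid queue with phase-type ON-times. arXiv:1703.05500.

\bibitem{SBM2} \textsc{N. J. Starreveld, R. Bekker and M. Mandjes} (2018). Occupation times of alternating renewal processes with L\'evy applications. \emph{Journal of Applied Probability}, Vol.~55.

\end{thebibliography}

\end{document}
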